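# A short proof of the variational adiabatic theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard optimization problems can be approached by annealing a parameterized wave function, with gradient descent keeping it near the instantaneous ground state. The variational adiabatic theorem of Hibat-Allah, Inack, Wiersema, Melko and Carrasquilla states that $\mathcal O(\mathrm{poly}(N)/\epsilon^2g_{\min}^2)$ gradient steps keep the excited-state weight below $\epsilon$, where $N$ is the number of spins and $g_{\min}$ is the smallest gap on the annealing grid. It assumes an open gap, exact Lipschitz gradients, polynomially bounded parameters and rates of change, an expressive ansatz, and an energy landscape that is convex initially and near the ground state. Here we give a shorter, self-contained proof under the same hypotheses. If one trains only while the gradient is large, each step removes a definite amount of energy, and the whole anneal supplies only a polynomial amount. The proof needs no convergence rate, no second derivatives in time, and no separate estimate for the warm-up.

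## I. Introduction

Many combinatorial problems amount to finding the ground state of an Ising Hamiltonian [1]. Quantum annealing [2] adds a driving term and slowly switches it off, relying on the adiabatic theorem [3] to keep the system near its ground state. Hibat-Allah *et al.* [4] replaced this physical evolution by the training of a neural-network wave function, a scheme they called variational quantum annealing (VQA). Under smoothness, expressivity and convexity assumptions, they proved a variational adiabatic theorem in which the number of gradient descent steps plays the role of the evolution time.

Related guarantees have since been obtained under other hypotheses. They concern branches of minima with a positive definite Hessian [5], adiabatic dynamics projected onto a variational manifold [6], and the trainability of warm starts [7]. Žunkovič *et al.* [8] obtain a step count cubic in the inverse gap for Pauli-rotation circuits that represent the ground state exactly and have a nondegenerate metric. For the theorem of Ref. [4] itself, the only proof we know is the original one. It estimates the cost of each training stage from a convergence rate for convex optimization, and multiplies by the number of stages.

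In this paper, we count all the gradient steps at once, by the energy they remove. The tools are familiar. Summing the decrease of the objective over gradient steps is the textbook way to find an approximate stationary point [9]. Iwakiri *et al.* [10, Theorem 3.1] balance this sum against the drift of a time-dependent objective to bound the average gradient norm. Theirs is the closest earlier argument, and our count is a version of it. Certifying accuracy from the gradient [11], and following a solution path with accuracy certificates [12], are also established ideas. Our contribution is to observe that, combined through a stopping rule, they give the whole theorem in a few lines.

## II. Variational quantum annealing

We consider the Hamiltonian of $N$ spins

$$
\hat H(t)=\hat H_{\rm target}+f(t)\hat H_D,\qquad 0\le t\le 1,
$$

where $f$ decreases from $1$ to $0$. Its ground state energy is $E_G(t)$ and its gap is $g(t)$. A normalized ansatz $|\Psi_\lambda\rangle$ with real parameters $\lambda$ has energy and residual energy

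$$
E(\lambda,t)=\langle\Psi_\lambda|\hat H(t)|\Psi_\lambda\rangle,\qquad
\epsilon_{\rm res}(\lambda,t)=E(\lambda,t)-E_G(t).
$$

Given $0<\epsilon<1$, the aim is to maintain the adiabaticity condition of Ref. [4],

$$
\epsilon_{\rm res}(\lambda,t)<\frac{\epsilon g(t)}{2}. \tag{1}
$$

If the ansatz has weight $a$ on the excited states, expanding it in the eigenbasis gives $\epsilon_{\rm res}\ge a\,g$. Condition (1) therefore implies $a<\epsilon/2$, and at $t=1$ it gives a success probability greater than $1-\epsilon$.

The protocol involves three constants $L,D,M\ge1$, which are polynomial in $N$ under the assumptions of Appendix A. The gradient $\nabla E$ with respect to $\lambda$ is $L$-Lipschitz, the parameters lie in a ball of diameter $D$, and $M$ bounds the rate of change of $\epsilon_{\rm res}-\epsilon g/2$ with $t$. As in Ref. [4], the time step is proportional to the gap:

$$
t_1=0,\qquad t_{n+1}=\min\{t_n+\delta t_n,\,1\},\qquad \delta t_n=\frac{\epsilon g(t_n)}{8M}. \tag{2}
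$$

Starting from parameters $\lambda_{\rm in}$, we alternate two operations.

- **Training.** Replace $\lambda$ by $\lambda-\nabla E(\lambda,t_n)/L$ for as long as

$$
\|\nabla E(\lambda,t_n)\|>\frac{\epsilon g(t_n)}{8D}. \tag{3}
$$

- **Annealing.** If $t_n=1$, stop. Otherwise keep $\lambda$ fixed and advance the time to $t_{n+1}$.

The training at $t_1=0$ is the warm-up. The test (3) needs only the gradient and the gap, both of which the protocol of Ref. [4] already uses.

## III. Results

### A. Number of gradient descent steps

Let $g_{\min}=\min_n g(t_n)$. Under assumptions (A1)–(A8) of Ref. [4], we prove in Appendix A that the protocol maintains condition (1) from the end of the warm-up onward, with at most $C/(\epsilon g_{\min})^2$ gradient steps, where

$$
C=64LD^2(LD^2+4M)=\mathcal O(\mathrm{poly}(N)).
$$

For $\epsilon g_{\min}\le1$, this gives a sufficient number of steps $N_{\rm steps}$ obeying

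$$
\frac{C}{\epsilon g_{\min}}\le N_{\rm steps}\le\frac{2C}{\epsilon^2g_{\min}^2}, \tag{4}
$$

which is the bound of Ref. [4]. The derivation there also takes $\epsilon$ and $g_{\min}$ small.

In both papers, the left inequality describes the size of a sufficient allowance of steps. It does not say that fewer steps must fail: an ansatz that starts in a common ground state of all the $\hat H(t)$ needs none.

### B. Comparison with the original derivation

The original proof has four parts:

1. It chooses the time step through a second-order Taylor expansion with a remainder estimate.
2. It quotes the $\mathcal O(1/k)$ convergence rate of gradient descent for each training stage.
3. It estimates the warm-up separately.
4. It bounds the number of stages and multiplies.

Here a first-derivative bound replaces the first part, and one energy balance replaces the other three. We keep from Ref. [4] the idea that training builds a margin which the next annealing step spends.

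The stopping rule separates the cost of the protocol from its accuracy. The count uses no convexity, and the proof of adiabaticity uses no information about the speed of training. The conclusion is also slightly stronger, since condition (1) holds throughout every annealing step, whereas the original argument allows twice that residual energy until the ansatz has been retrained.

Readers who prefer training lengths fixed in advance, as in Ref. [4], will find that version in Appendix B. It follows from the same inequalities and is not needed for the main proof.

## IV. Conclusions and outlook

Under its original assumptions, the variational adiabatic theorem reduces to an energy balance. A useful gradient step removes energy of order $(\epsilon g_{\min})^2/\mathrm{poly}(N)$, and initialization and annealing together supply $\mathrm{poly}(N)$. Convexity serves only to show that a small gradient means a small residual energy. We have not addressed whether a given neural ansatz satisfies the assumptions. That question, and an extension to gradients estimated by sampling, are natural next steps.

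## Appendix A: The variational adiabatic theorem

We use the assumptions of Ref. [4], with the same labels. Below, $\Lambda$ is a ball in parameter space.

- **(A1)** The first derivatives of $E_G$, $g$ and $f$ on $[0,1]$ are bounded in absolute value by $\mathrm{poly}(N)$.
- **(A2)** $|\langle\Psi_\lambda|\hat H_D|\Psi_\lambda\rangle|\le\mathrm{poly}(N)$ for all $\lambda$.
- **(A3)** $g(t)>0$ on $[0,1]$.
- **(A4)** The gradient $\nabla E(\cdot,t)$ is available exactly and is $L$-Lipschitz on $\Lambda$ for every $t$, with $L\le\mathrm{poly}(N)$.
- **(A5)** For $0<t\le1$, the energy $E(\cdot,t)$ is a convex function on the convex region $\{\lambda\in\Lambda:\epsilon_{\rm res}(\lambda,t)<\epsilon g(t)\}$.
- **(A6)** The parameters, meaning the iterates and the minimizers in (A7), lie in $\Lambda$, whose diameter is $D\le\mathrm{poly}(N)$.
- **(A7)** For each $t$, the energy $E(\cdot,t)$ has an unconstrained minimizer $\lambda_t^*$, and $\epsilon_{\rm res}(\lambda_t^*,t)<\epsilon g(t)/4$.
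- **(A8)** $E(\cdot,0)$ is convex on $\Lambda$.

The wording of (A5)–(A7) spells out how Ref. [4] uses them when it applies the convergence rate of unconstrained gradient descent. We have dropped the second derivatives from (A1), and we require convexity only inside $\Lambda$. The latter matters for (A8), because a bounded function that is convex on the entire parameter space is constant.

By (A1) and (A2), we can choose $1\le M\le\mathrm{poly}(N)$ such that, for all $\lambda$ and $t$,

$$
\left|f'(t)\langle\Psi_\lambda|\hat H_D|\Psi_\lambda\rangle-E_G'(t)-\tfrac{\epsilon}{2}g'(t)\right|\le M. \tag{5}
$$

Since $g$ is continuous and positive on $[0,1]$, the grid (2) reaches $1$ in finitely many steps, and $g_{\min}>0$.

**Theorem.** *Assume (A1)–(A8), and let $C=64LD^2(LD^2+4M)$. The protocol of Sec. II ends after at most $C/(\epsilon g_{\min})^2$ gradient steps, warm-up included. Condition (1) holds at every moment from the end of the warm-up onward. In particular, if $\epsilon g_{\min}\le1$, there is a sufficient number of steps $N_{\rm steps}$ satisfying Eq. (4).*

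**Proof.** We follow the quantity

$$
\Phi(\lambda,t)=\epsilon_{\rm res}(\lambda,t)-\frac{\epsilon g(t)}2 .
$$

Condition (1) reads $\Phi<0$. At fixed $t$, $\Phi$ differs from $E$ by a constant. At fixed $\lambda$, it is $M$-Lipschitz in $t$, by Eq. (5).

Integrating the $L$-Lipschitz gradient along the segment from $\lambda$ to $\mu$ gives

$$
\Phi(\mu,t)\le\Phi(\lambda,t)+\nabla E(\lambda,t)\cdot(\mu-\lambda)+\frac L2\|\mu-\lambda\|^2. \tag{6}
$$

Taking $\mu=\lambda-\nabla E/L$ shows that a gradient step lowers $\Phi$ by at least $\|\nabla E\|^2/(2L)$. Taking $\lambda=\lambda_0^*$, where the gradient vanishes, and $\mu=\lambda_{\rm in}$ shows that

$$
\Phi(\lambda_{\rm in},0)\le\Phi(\lambda_0^*,0)+\frac{LD^2}2 . \tag{7}
$$

*Step 1 (cost).* Suppose the protocol has reached $(\lambda,t)$ after $k$ gradient steps. By the test (3), each of them has lowered $\Phi$ by at least $(\epsilon g_{\min})^2/(128LD^2)$. The annealing steps have total length at most $1$, so together they have raised $\Phi$ by at most $M$. Hence

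$$
\Phi(\lambda_0^*,0)-M\;\le\;\Phi(\lambda,0)-M\;\le\;\Phi(\lambda,t)\;\le\;\Phi(\lambda_{\rm in},0)+M-\frac{k(\epsilon g_{\min})^2}{128LD^2}.
$$

With Eq. (7), this gives $k\le C/(\epsilon g_{\min})^2$. In particular, the protocol ends.

*Step 2 (adiabaticity).* If $t=0$ or $\Phi(\lambda,t)<0$, then $\lambda$ and $\lambda_t^*$ lie in a region where $E(\cdot,t)$ is convex, by (A8) or (A5). The tangent inequality, (A6) and (A7) then give

$$
\Phi(\lambda,t)\le\Phi(\lambda_t^*,t)+\nabla E(\lambda,t)\cdot(\lambda-\lambda_t^*)<-\frac{\epsilon g(t)}4+D\|\nabla E(\lambda,t)\|. \tag{8}
$$

Suppose Eq. (8) applies when the training at $t_n$ ends, as it does for $t_1=0$. The test (3) has just failed, so

$$
\Phi(\lambda,t_n)<-\frac{\epsilon g(t_n)}8=-M\,\delta t_n. \tag{9}
$$

Thus $\Phi$ stays negative during the whole annealing step to $t_{n+1}$. The training at $t_{n+1}$ can only lower it, so Eq. (8) applies again when that training ends. By induction, $\Phi<0$ from the end of the warm-up onward.

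Finally, $N_{\rm steps}=\lceil C/(\epsilon g_{\min})^2\rceil$ is sufficient by Steps 1 and 2, and it satisfies Eq. (4) when $\epsilon g_{\min}\le1$. Any unused steps may be spent at $t=1$, since they cannot raise $\Phi$. $\blacksquare$

The proof uses no property of $g$ beyond the listed assumptions. It therefore also covers a degenerate target, with $g$ redefined as in Ref. [4] to skip the levels that merge into the final ground space, provided the assumptions hold for that $g$.

## Appendix B: Training for a preset number of steps

Assume (A1)–(A8) and $\epsilon g_{\min}\le1$. We keep the grid (2), discard the test (3), and prescribe

$$
N_{\rm train}(t_1)=\left\lceil\frac{64L^2D^4}{\epsilon^2g(0)^2}\right\rceil,\qquad
N_{\rm train}(t_n)=\left\lceil\frac{16LD^2}{\epsilon g(t_n)}\right\rceil\quad(n\ge2).
$$

For the induction in Step 2, it is enough to check that each training stage ends with Eq. (9). Gradient steps never raise $\Phi$, so Eq. (9) persists within a stage once it holds. While it fails, Eq. (8) forces $\|\nabla E\|>\epsilon g(t_n)/(8D)$, so each step lowers $\Phi$ by at least $(\epsilon g(t_n))^2/(128LD^2)$.

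The warm-up starts with $\Phi<LD^2/2-\epsilon g(0)/4$, by Eq. (7) and (A7), so a drop of $LD^2/2$ suffices. Each later stage starts with $\Phi<0$, so a drop of $\epsilon g(t_n)/8$ suffices. The prescribed lengths provide these drops. Condition (1) therefore holds from the end of the warm-up onward.

Every annealing step except the last has length at least $\epsilon g_{\min}/(8M)$, so at most $9M/(\epsilon g_{\min})$ stages follow the warm-up. Each of them takes at most $17LD^2/(\epsilon g_{\min})$ gradient steps, and the warm-up takes at most $65L^2D^4/(\epsilon g_{\min})^2$. Bounding the total from below by the stage at which $g(t_n)=g_{\min}$, we obtain

$$
\frac{16LD^2}{\epsilon g_{\min}}\le\sum_nN_{\rm train}(t_n)\le\frac{65L^2D^4+153MLD^2}{\epsilon^2g_{\min}^2}.
$$

This is the two-sided bound of Ref. [4] for a schedule fixed entirely in advance.

## References

[1] A. Lucas, Ising formulations of many NP problems, Front. Phys. **2**, 5 (2014).

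[2] T. Kadowaki and H. Nishimori, Quantum annealing in the transverse Ising model, Phys. Rev. E **58**, 5355 (1998).

[3] M. Born and V. Fock, Beweis des Adiabatensatzes, Z. Phys. **51**, 165 (1928).

[4] M. Hibat-Allah, E. M. Inack, R. Wiersema, R. G. Melko, and J. Carrasquilla, Variational neural annealing, Nat. Mach. Intell. **3**, 952 (2021). We refer to Appendix B of arXiv:2101.10154.

[5] S. M. Harwood, D. Trenev, S. T. Stober, P. Barkoutsos, T. P. Gujarati, S. Mostame, and D. Greenberg, Improving the variational quantum eigensolver using variational adiabatic quantum computing, ACM Trans. Quantum Comput. **3**, 1 (2022).

[6] B. Žunkovič, P. Torta, G. Pecci, G. Lami, and M. Collura, Variational ground-state quantum adiabatic theorem, Phys. Rev. Lett. **134**, 130601 (2025).

[7] R. Puig, B. Casas, A. Cervera-Lierta, Z. Holmes, and A. Pérez-Salinas, Warm starts, cold states: Exploiting adiabaticity for variational ground-states, arXiv:2602.06137 (2026).

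[8] B. Žunkovič, M. Ballarin, L. Wright, and M. Lubasch, Trainable, self-verifying variational quantum eigensolver using adiabatic warm starts, arXiv:2602.17612 (2026).

[9] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed. (Springer, Cham, 2018), Sec. 1.2.3.

[10] H. Iwakiri, T. Kamijima, S. Ito, and A. Takeda, Prediction-correction algorithm for time-varying smooth non-convex optimization, arXiv:2402.06181 (2024).

[11] M. Jaggi, Convex optimization without projection steps, arXiv:1108.1170 (2011).

[12] E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi, Safe grid search with optimal complexity, arXiv:1810.05471 (2018).
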